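# Beating Product Decoding under Nearly Symmetric Generalized Amplitude Damping Takes Polynomially Large Joint Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur showed that a binary symmetric induced channel attains the classical capacity of the generalized amplitude damping channel (GADC) at mixing parameter $n=1/2$. We ask how many qubits a receiver must measure jointly to improve on this scheme, by any amount, when $s=|1-2n|$ is small but nonzero. Fix a damping probability strictly between $0$ and $1$. We prove that measurements on up to $c\,s^{-1/3}$ qubits give exactly zero gain, even with arbitrary entangled codewords. An explicit measurement on $O(s^{-2})$ qubits gives a strictly positive gain. For codewords built from the two signal states of the original scheme, we determine the exponent: the smallest useful measurement acts on $s^{-2+o(1)}$ qubits. The same bounds hold for GAD queue-channels with adaptive receivers that know the waiting times, provided the damping probability stays in a compact subinterval of $(0,1)$.

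## 1 Introduction

Reaching the classical capacity of a quantum channel generally requires a receiver that stores many outputs and measures them together. Practical receivers can do this only for a limited number of qubits. It therefore matters how large a joint measurement must be before it outperforms qubit-by-qubit detection.

Consider the GADC $\mathcal A_{p,n}$. Siddhu et al. [1] encode bits in the eigenstates of $\sigma^x$ and measure $\sigma^x$ on each output. They prove that the resulting binary symmetric channel (BSC) achieves capacity at $n=1/2$, both for the memoryless channel and for its queue-channel.

They also observe that this BSC does not depend on $n$, while numerically the Holevo information exceeds its capacity as soon as $n\neq1/2$. They leave open whether a better product scheme can close this gap. We show that near $n=1/2$ even very large joint measurements close none of it.

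### 1.1 Our Contributions

Fix $0<p<1$ and put $s=|1-2n|>0$. Let $k_*$ be the smallest $k$ for which some input ensemble and some measurement on $k$ channel uses give more than $k$ times the BSC capacity. The inputs may be entangled. Define $k_\pm\ge k_*$ in the same way, with inputs restricted to products of $\sigma^x$ eigenstates. Their classical distribution remains arbitrary.

Theorems 1, 2 and 5 show that, for every $\varepsilon>0$ and as $s\to0$,
$$
c\,s^{-1/3}\le k_*\le k_\pm,\qquad c_\varepsilon\, s^{-2+\varepsilon}\le k_\pm\le(1+o(1))\,\Gamma(p)\,s^{-2}.
$$
The constants depend on $p$, and $\Gamma(p)$ is explicit. Thus the Shannon capacity of a qubit channel can be exactly additive for any prescribed number of uses and then become superadditive. Theorem 8 extends the bounds to queue-channels whose damping is bounded away from $0$ and $1$.

Sec. 2 fixes notation. Sec. 3 gives the construction and the two converses. Sec. 4 treats buffering, and Sec. 5 states what remains open.

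### 1.2 Related Work

The product decoding result of [1] was extended to unital qubit channels in [2]. Both papers use King's additivity theorem [3]. Additivity of the Holevo information has since been proved for amplitude damping [4] and for every GADC [5, 6]. This settles the capacity with unrestricted receivers. Our Lemma 3 is a stability statement, obtained by keeping a remainder term in a decomposition due to Fang [5].

The advantage of joint measurements goes back to Holevo [7]. For two pure signal states, Sasaki et al. [8] exhibited it with even-weight codes, which we also use. Buck, van Enk and Fuchs [9] exhibited it at block length two for sufficiently close states. Chung, Guha and Zheng [10] bounded from below the rate attainable with a given measurement size.

These are achievability results. On the converse side, King and Ruskai [11] showed that entangled inputs do not help product measurements, and Sec. 4 uses their chain-rule argument. We know of no earlier exact converse for large joint measurements with unrestricted inputs on a channel that is eventually superadditive. For quantum capacity, Cubitt et al. [12] showed that the number of uses needed to see an advantage can be unbounded.

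## 2 Preliminaries

### 2.1 The Channel and Its Induced BSC

Logarithms are natural. Conjugation by $\sigma^x$ exchanges $n$ and $1-n$, so we assume $s=1-2n\ge0$. With queues in mind, qubit $i$ has its own damping probability $p_i$, taken from a fixed compact interval $\mathcal P\subset(0,1)$.

Positive constants $c,K$ may change from line to line. They depend only on $\mathcal P$ and on any indicated subscripts, and never on $k$ or $s$. We write $A\lesssim B$ for $A\le KB$.

Put $t_i=\sqrt{1-p_i}$, $s_i=p_is$ and $\beta_i=\operatorname{artanh}t_i$. The channel $\mathcal A_{p_i,n}$ acts on Bloch vectors by
$$
(x,y,z)\mapsto(t_ix,\;t_iy,\;t_i^2z+s_i).
$$
It commutes with rotations about the $z$ axis. At $n=1/2$ it is a Pauli channel whose four probabilities are all at least $c$. The BSC of [1] has capacity $C(t_i)$, where
$$
C(t)=\tfrac12\ln(1-t^2)+t\operatorname{artanh}t .
$$

### 2.2 Block Measurements

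Let $\mathcal I$ be the supremum of the classical mutual information over finite input ensembles and POVMs for $\bigotimes_{i=1}^k\mathcal A_{p_i,n}$. Let $\mathcal I_\pm$ be the supremum when the inputs are products of $\sigma^x$ eigenstates. Then
$$
\mathcal I\ge\mathcal I_\pm\ge C_\Sigma:=\sum_{i=1}^kC(t_i).
$$

### 2.3 Entropy Inequalities

For a random variable $r\ge0$ of mean one, Jensen's inequality gives
$$
\mathbf E\,r\ln r\ge-2\ln\mathbf E\sqrt r\ge\mathbf E(\sqrt r-1)^2\ge\operatorname{Var}\sqrt r. \tag{1}
$$
We also use the Holevo bound, Pinsker's inequality, and the fact that channels do not decrease $\operatorname{Tr}\sqrt\rho\sqrt\sigma$ [13].

Finally, we use the following Schatten norm inequality [5, Theorem 3], which extends the entropy inequality of [4]. For $2\le\alpha\le\infty$,
$$
\left\|\begin{pmatrix}U_1&0\\U_2&U_3\end{pmatrix}\right\|_\alpha\le\left\|\begin{pmatrix}\|U_1\|_\alpha&0\\ \|U_2\|_\alpha&\|U_3\|_\alpha\end{pmatrix}\right\|_\alpha .
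$$
Let $M$ be the block matrix on the left, with $\operatorname{Tr}MM^\dagger=1$. Let $\hat M$ be the matrix on the right at $\alpha=2$, and put $a_j=\operatorname{Tr}U_jU_j^\dagger$. Equality holds at $\alpha=2$, and differentiating there gives
$$
S(MM^\dagger)\ge S(\hat M\hat M^\dagger)+\sum_ja_jS(U_jU_j^\dagger/a_j). \tag{2}
$$

## 3 Joint Measurements on the GADC

### 3.1 A Measurement That Beats the BSC

For $t=\sqrt{1-p}$ and $\beta=\operatorname{artanh}t$, define
$$
\Gamma(p)=\frac{\beta t^3}{p^2(\beta-t)^2}.
$$

**Theorem 1.** *If $0<s\le1$ and $k\ge K/s^2$, then $\mathcal I_\pm>C_\Sigma$. When all $p_i=p$, it suffices that $k\ge(1+o(1))\Gamma(p)/s^2$ as $s\to0$.*

*Proof.* Take $X$ uniform on $\{x\in\{\pm1\}^k:\prod_ix_i=1\}$. Put $\Pi=\prod_i\sigma_i^x$ and $T=\prod_it_i$. The operators $\sigma_j^z\Pi$ are anti-Hermitian, commute with one another, and square to $-I$. For angles $\theta_j\in[0,\pi/2]$, conjugating $\sigma^x_i$ by $\exp(\frac12\sum_j\theta_j\sigma^z_j\Pi)$ gives the commuting observables
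$$
\cos\theta_i\,\sigma_i^x+\sin\theta_i\,\sigma_i^z\prod_{j\ne i}\sigma_j^x .
$$
Measure them, obtaining $Y_i\in\{\pm1\}$. Their product is $\prod_j(\cos\theta_j+\sin\theta_j\,\sigma_j^z\Pi)\,\Pi$, and the average output state is $2^{-k}[\prod_j(I+s_j\sigma^z_j)+T\Pi]$. Hence
$$
\mathbf E X_iY_i=t_i\cos\theta_i+\frac{s_iT}{t_i}\sin\theta_i,
$$
$$
\mathbf E\prod_iY_i=T\prod_j\cos\theta_j+\operatorname{Im}\prod_j(\cos\theta_j+\mathrm is_j\sin\theta_j)\le T+\sum_js_j\sin\theta_j .
$$

The function
$$
\omega(x,y)=\frac{\prod_i(1+t_ix_iy_i)}{1+T\prod_iy_i} \tag{3}
$$
satisfies $\mathbf E\,\omega(X,y)=1$ for every $y$. Therefore
$$
I(X;Y)\ge\mathbf E\ln\omega(X,Y)\ge C_\Sigma-C(T)+\sum_i\big[a_i\sin\theta_i-\beta_it_i(1-\cos\theta_i)\big],
$$
where $a_i=s_i(\beta_iT/t_i-\operatorname{artanh}T)\ge0$. The maximum of the $i$th bracket is $\sqrt{a_i^2+\beta_i^2t_i^2}-\beta_it_i$.

As $k\to\infty$, we have $T\to0$ uniformly in the parameters. The lower bound on the gain over $C_\Sigma$ is then
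$$
C(T)\Big[(1+o(1))\,s^2\sum_i\Gamma(p_i)^{-1}-1\Big],
$$
which proves both claims. ∎

### 3.2 A Converse for Arbitrary Entangled Inputs

**Theorem 2.** *If $k^3s\le c$, then $\mathcal I=C_\Sigma$.*

We run a given scheme on the symmetric channel $\mathcal N=\bigotimes_i\mathcal A_{p_i,1/2}$, where it falls short of $C_\Sigma$ by some $\Delta\ge0$. Two lemmas show that $\Delta$ controls its distance from the scheme of [1]. We then show that the asymmetry adds at most $Kk^3s\Delta$ to the mutual information.

For a pure input $\psi$, put
$$
e(\psi)=S(\mathcal N(\psi))-(k\ln2-C_\Sigma),\qquad m_i(\psi)=\langle\psi|\sigma_i^x+\mathrm i\sigma_i^y|\psi\rangle .
$$

**Lemma 3.** *For every $i$, we have $1-|m_i(\psi)|^2\le Ke(\psi)$.*

*Proof.* Relabel so that $i=k$, and induct on $k$. Write $|\psi\rangle=\sum_{b=0}^1\sqrt{\pi_b}|b\rangle|\psi_b\rangle$, and let $p,t$ be the parameters of the first qubit. Set
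$$
z=\pi_0-\pi_1,\qquad u_b=\tfrac12\big(1+(-1)^bt^2z\big),\qquad D=u_0u_1-t^2\pi_0\pi_1=\tfrac p4(1+t^2z^2).
$$
A qubit state of determinant $D$ has entropy at least $\ln2-C(t)+cz^2$. For $k=1$, the output has determinant $D$ and $1-|m_1|^2=z^2$, so the claim holds.

For $k>1$, let $\omega_b$ be the output of the last $k-1$ channels on $\psi_b$. We claim that
$$
e(\psi)\ge\sum_b\pi_be(\psi_b)+c\,\pi_0\pi_1\big(\operatorname{Tr}|\omega_0-\omega_1|\big)^2. \tag{4}
$$
This is immediate if $\pi_0\pi_1=0$. Otherwise, apply only the last $k-1$ channels to $\psi$. The resulting state has blocks $F_aF_b^\dagger$ for some matrices with $F_bF_b^\dagger=\pi_b\omega_b$. Following [5], define
$$
M_0=\begin{pmatrix}\sqrt{u_0/\pi_0}\,F_0&0\\ t\sqrt{\pi_0/u_0}\,F_1&\sqrt{D/(u_0\pi_0)}\,F_0\end{pmatrix},\qquad\lambda_b=\frac{p\pi_bu_b}{2D}.
$$
Define $M_1$ by exchanging the labels $0$ and $1$ and exchanging the block rows. Then $\lambda_0+\lambda_1=1$, and block multiplication gives $\mathcal N(\psi)=\sum_b\lambda_bM_bM_b^\dagger$.

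Both states $\hat M_b\hat M_b^\dagger$ have determinant $D$. So (2) gives
$$
\sum_b\lambda_bS(M_bM_b^\dagger)\ge\ln2-C(t)+\sum_b\pi_bS(\omega_b).
$$
By Pinsker's inequality, $S(\mathcal N(\psi))$ exceeds the left side by at least $\frac12\lambda_0\lambda_1(\operatorname{Tr}|M_0M_0^\dagger-M_1M_1^\dagger|)^2$. The upper left block of this difference is $(D/u_1)(\omega_0-\omega_1)$, and $\lambda_b\ge c\pi_b$. This proves (4).

Let $m^b$ be the value of $m_k$ in the state $\psi_b$. Then
$$
1-|m_k|^2=\sum_b\pi_b(1-|m^b|^2)+\pi_0\pi_1|m^0-m^1|^2,\qquad t_k|m^0-m^1|\le\operatorname{Tr}|\omega_0-\omega_1| .
$$
By (4), the induction closes with the same sufficiently large $K$. ∎

Now fix an ensemble and a POVM. Refining them cannot reduce the mutual information. We may therefore take pure inputs $\psi$, and POVM elements $d\,\nu(\phi)|\phi\rangle\langle\phi|$, where $d=2^k$ and $\nu$ is a distribution on unit vectors. In this subsection $\mathbf E$ averages over *independent* $\psi$ and $\phi\sim\nu$. In particular $\mathbf E|\phi\rangle\langle\phi|=I/d$.

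We use the normalized trace $\operatorname{tr}=\operatorname{Tr}/d$ and the corresponding norms $\|\cdot\|_1,\|\cdot\|_2$. An operator is called bounded if its operator norm is at most $K$. Define
$$
\rho_\psi=d\,\mathcal N(\psi),\quad\Omega[f]=\mathbf Ef(\psi)\rho_\psi,\quad\bar\rho=\Omega[1],\quad w=\langle\phi|\rho_\psi|\phi\rangle,\quad q=\langle\phi|\bar\rho|\phi\rangle,
$$
$$
V(A)=\mathbf E\big\|(A-\langle\phi|A|\phi\rangle)\phi\big\|^2=\|A\|_2^2-\mathbf E|\langle\phi|A|\phi\rangle|^2 .
$$
Here $\sqrt V$ is a seminorm dominated by $\|\cdot\|_2$, and $V(A^\dagger)=V(A)$.

On $\mathcal N$, the mutual information is $I_0=\mathbf Ew\ln w-\mathbf Eq\ln q$. Put $\Delta=C_\Sigma-I_0$. Applying (1) to the spectral distribution of $\rho_\psi/w$ in the state $\phi$ gives
$$
C_\Sigma-e(\psi)=\operatorname{tr}\rho_\psi\ln\rho_\psi\ge\mathbf E_\phi\, w\ln w+V(\sqrt{\rho_\psi}).
$$
The Holevo bound gives $\operatorname{tr}\bar\rho\ln\bar\rho\le\Delta$. Consequently
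$$
\mathbf Ew\ln w\le C_\Sigma,\qquad \mathbf Ee(\psi)+\mathbf EV(\sqrt{\rho_\psi})+\mathbf Eq\ln q\le\Delta,\qquad\|\sqrt{\bar\rho}-I\|_2^2\le\Delta. \tag{5}
$$

Write $A\approx_\eta B$ if $A-B=F+G$ with $\|F\|_2^2+\|G\|_1\lesssim\eta$. This relation passes to the four blocks determined by one qubit. It implies
$$
|\operatorname{tr}(A-B)H|\lesssim\sqrt\eta\,\|H\|_2+\eta\|H\|_\infty. \tag{6}
$$
If $A$ and $B$ are bounded, taking $H=(A-B)^\dagger$ gives $\|A-B\|_2^2\lesssim\eta$.

**Lemma 4.** *Put $\zeta=k\Delta$. After a suitable rotation of each qubit about the $z$ axis, applied to both the inputs and the POVM, there are signs $x_i(\psi)$ such that*
$$
V(\sigma_i^x)\lesssim\zeta,\qquad\Omega[x_i]\approx_\zeta t_i\sigma_i^x,\qquad\operatorname{tr}(\Omega[x_i]\sigma_i^x)\ge t_i-K\zeta .
$$

*Proof.* **Step 1: bounded observables.** As in the pretty good measurement [14], put $B_\psi=\bar\rho^{-1/2}\sqrt{\rho_\psi}$ and $\Xi[f]=\mathbf EfBB^\dagger$. Then $\mathbf EBB^\dagger=I$, so $\Xi[f]$ is a contraction when $|f|\le1$. By (5),
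$$
\mathbf E\|B-\sqrt{\rho_\psi}\|_2^2=\|\sqrt{\bar\rho}-I\|_2^2\le\Delta,\qquad\mathbf EV(B)\lesssim\Delta .
$$
For operators $F_\psi$ and vectors $v_\psi$, Cauchy–Schwarz gives
$$
\|\mathbf EFB^\dagger\|_2^2\le\mathbf E\|F\|_2^2,\qquad\|\mathbf EBv\|^2\le\mathbf E\|v\|^2. \tag{7}
$$

Let $\rho'_\psi\ge0$ be any family with $\mathbf E\|\sqrt{\rho'_\psi}-\sqrt{\rho_\psi}\|_2^2\lesssim\Delta$. With $F=\sqrt{\rho'_\psi}-B$, we have $\rho'_\psi-BB^\dagger=FB^\dagger+BF^\dagger+FF^\dagger$. So (7) gives
$$
\mathbf Ef\rho'_\psi\approx_\Delta\Xi[f]\approx_\Delta\Omega[f]\qquad(|f|\le1). \tag{8}
$$

Let $b=\langle\phi|B|\phi\rangle$, so that $\mathbf E_\psi|b|^2\le1$. The identity
$$
\Xi[f]\phi-(\mathbf E_\psi f|b|^2)\phi=\mathbf E_\psi fB(B^\dagger-\bar b)\phi+\mathbf E_\psi f\bar b(B-b)\phi
$$
and (7) show that $V(\Xi[f])\le4\mathbf EV(B)\lesssim\Delta$.

Next let $A$ be a fixed contraction and $a=\langle\phi|A|\phi\rangle$. Then
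$$
[A,B^\dagger]\phi=(A-a)(B^\dagger-\bar b)\phi-(B^\dagger-\bar b)(A-a)\phi .
$$
For a fixed vector $v$, we have $\mathbf E_\psi\|(B^\dagger-\bar b)v\|^2\le4\|v\|^2$. Averaging, and then replacing $B^\dagger$ by $\sqrt{\rho'_\psi}$, gives
$$
\mathbf E\big\|[A,\sqrt{\rho'_\psi}]\big\|_2^2\lesssim V(A)+\Delta. \tag{9}
$$

**Step 2: the signal axis of one qubit can be read from the others.** Fix $i$ and write $t=t_i$ and $m_i=|m_i|g$, with $|g(\psi)|=1$. Project qubit $i$ of $\psi$ onto $(|0\rangle+g|1\rangle)/\sqrt2$ and normalize. The resulting state $\psi'$ has squared overlap $(1+|m_i|)/2$ with $\psi$.

Put $\rho'_\psi=d\,\mathcal N(\psi')$. Monotonicity of $\operatorname{Tr}\sqrt\rho\sqrt\sigma$ and Lemma 3 give
$$
\|\sqrt{\rho'_\psi}-\sqrt{\rho_\psi}\|_2^2\le1-|m_i|\lesssim e(\psi),
$$
so Step 1 applies. In blocks with respect to qubit $i$,
$$
\rho'_\psi=\begin{pmatrix}1&t\bar g\\tg&1\end{pmatrix}\otimes\kappa_\psi .
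$$

Taking $f=1$ in (8) gives $\mathbf E\kappa\approx_\Delta I$ and $\mathbf Eg\kappa\approx_\Delta0$. Taking $f=g^2$ gives $\mathbf Eg^2\kappa\approx_\Delta R$, where the contraction $R$ is the upper left block of $\Xi[g^2]$. Taking $f=g$ now gives
$$
\|\Xi[g]-tA\|_2^2\lesssim\Delta,\qquad A:=\begin{pmatrix}0&I\\R&0\end{pmatrix}.
$$
Thus $V(A)\lesssim\Delta$.

The upper left block of $[A,\sqrt{\rho'_\psi}]$ is $\frac12(\sqrt{1+t}-\sqrt{1-t})\,\bar g\sqrt{\kappa_\psi}\,(g^2-R)$. Identify $R$ with $I\otimes R$, and set $\|H\|_\psi^2=\operatorname{tr}H^\dagger\rho'_\psi H$. Then (9) yields
$$
\mathbf E\|R-g^2\|_\psi^2\lesssim\Delta. \tag{10}
$$

**Step 3: the axis is nearly constant.** For every single-qubit Pauli operator $\sigma$, we have $\sigma\rho'_\psi\sigma\le K\rho'_\psi$, because all Pauli probabilities are at least $c$. So (10) also holds with $\sigma R\sigma$ in place of $R$.

For any fixed bounded $H$, the identity $\mathbf E\|B^\dagger H\|_2^2=\|H\|_2^2$ gives
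$$
\big|(\mathbf E\|H\|_\psi^2)^{1/2}-\|H\|_2\big|\lesssim\sqrt\Delta. \tag{11}
$$
It follows that $\|R-\sigma R\sigma\|_2^2\lesssim\Delta$. Every nonidentity Pauli string anticommutes with one of the $3k$ operators $\sigma$. Expanding $R$ in Pauli strings therefore gives $\|R-\operatorname{tr}R\|_2^2\lesssim\zeta$. By (10) and (11), $\mathbf E|g^2-\operatorname{tr}R|^2\lesssim\zeta$.

Rotate qubit $i$ so that $\operatorname{tr}R\ge0$. This does not affect the conclusions for other qubits. Since $|g^2|=1$, we obtain $\mathbf E|g^2-1|^2\lesssim\zeta$ and $\|A-\sigma_i^x\|_2^2\lesssim\zeta$. The second bound gives $V(\sigma^x_i)\lesssim\zeta$.

Let $x_i$ be the sign of $\operatorname{Re}g$. Then $|g-x_i|\le|g^2-1|$, and (7) gives $\|\Xi[g-x_i]\|_2^2\lesssim\zeta$. With (8), this proves the second claim. The third follows from $\operatorname{tr}(\Omega[x_i]\sigma^x_i)=t\,\mathbf E|m_i||\operatorname{Re}g|$ and Lemma 3. ∎

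*Proof of Theorem 2.* The case $s=0$ follows from (5). Assume $0<ks\le1$, and make the rotations of Lemma 4.

**A comparison distribution.** Append to the outcome $\phi$ a label $y\in\{\pm1\}^k$, drawn by measuring $\phi$ in the $\sigma^x$ basis. This leaves the mutual information unchanged. Under $\mathbf E$, the label is exactly uniform and independent of $\psi$. The Hermitian contraction $O_i=d\,\mathbf Ey_i|\phi\rangle\langle\phi|$ satisfies
$$
1-\operatorname{tr}\sigma_i^xO_i=V(\sigma_i^x)\lesssim\zeta,\qquad\|O_i-\sigma_i^x\|_2^2\lesssim\zeta. \tag{12}
$$
By Lemma 4, (6) and (12), we have $\mathbf Ewx_iy_i=\operatorname{tr}\Omega[x_i]O_i\ge t_i-K\zeta$.

The function $w^*=\prod_i(1+t_ix_iy_i)$ is a probability density, and $\ln w^*$ equals a constant plus $\sum_i\beta_ix_iy_i$. By (5),
$$
\mathbf Ew\ln(w/w^*)\le\sum_i\beta_i(t_i-\mathbf Ewx_iy_i)\lesssim k\zeta. \tag{13}
$$

**The size of the perturbation.** The actual channel is $\mathcal L\circ\mathcal N$, where $\mathcal L=\bigotimes_j(\mathrm{id}+s_j\mathcal R)$ and $\mathcal R(H)=\sigma^z\operatorname{Tr}H/2$. Let $w_s=\langle\phi|\mathcal L(\rho_\psi)|\phi\rangle$ and $v=(w_s-w)/w$. Changing one channel at a time gives
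$$
w_s-w=\sum_js_j\langle\phi|\sigma_j^z\otimes A_j|\phi\rangle .
$$
Here $I\otimes A_j$ is $d$ times the output when the channels before $j$ are asymmetric, those after $j$ are symmetric, and qubit $j$ is fully depolarized.

The map $(1+s)\mathcal A_{p,1/2}-\mathcal A_{p,n}=s\mathcal A_{p,1}$ is completely positive. Hence $0\le I\otimes A_j\le K\rho_\psi$, and $|v|\lesssim ks$.

Let $P_\pm$ be the spectral projections of $\sigma^x_j$. Since $\sigma_j^z$ exchanges their ranges,
$$
\langle\phi|\sigma_j^z\otimes A_j|\phi\rangle^2\le4\prod_\pm\langle\phi|P_\pm\otimes A_j|\phi\rangle\lesssim w\,\langle\phi|P_{-y_j}\rho_\psi P_{-y_j}|\phi\rangle .
$$
The last factor has mean $\operatorname{tr}\bar\rho E_j$, where $E_j=d\,\mathbf EP_{-y_j}|\phi\rangle\langle\phi|P_{-y_j}$. We have $0\le E_j\le I$ and $\operatorname{tr}E_j=V(\sigma^x_j)/2$. By (5), $\operatorname{tr}\bar\rho E_j\le2\operatorname{tr}E_j+2\Delta\lesssim\zeta$. Minkowski's inequality now gives
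$$
\mathbf Ewv^2\lesssim k^2s^2\zeta. \tag{14}
$$

**The change in information.** The actual mutual information $I_s$ satisfies
$$
I_s\le\mathbf Ew_s\ln(w_s/q)\le I_0+\mathbf Ewv^2+\mathbf Ewv\big[\ln w^*+\ln(w/w^*)-\ln q\big]. \tag{15}
$$
For every real $\ell$, the bound $|v|\lesssim ks$ implies
$$
|v\ell|\lesssim\frac{v^2}{ks}+ks\min(\ell^2,|\ell|)\lesssim\frac{v^2}{ks}+ks\,(e^{-\ell}-1+\ell).
$$
Apply this to $\ell=\ln(w/w^*)$ and to $\ell=\ln q$. In both cases $\mathbf Ewe^{-\ell}=1$. By (5), (13) and (14), these two terms contribute at most $Kk^2s\zeta$ to (15).

It remains to bound $\mathbf Ewv\ln w^*$. We have $\mathbf Ewv=0$ and $\mathcal L^\dagger(\sigma_i^x)=\sigma_i^x$. So we need only consider
$$
\mathbf Ewv\,x_iy_i=\operatorname{tr}\big[\Omega[x_i]\,(\mathcal L^\dagger-\mathrm{id})(O_i-\sigma_i^x)\big].
$$
In every Schatten norm, $\mathcal L^\dagger-\mathrm{id}$ has norm at most $(1+s)^k-1\le2ks$. By (6) and (12), replacing $\Omega[x_i]$ with $t_i\sigma^x_i$ costs at most $Kks\zeta$. What remains is
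$$
-t_i\operatorname{tr}\Big[\Big(\prod_{j\ne i}(I+s_j\sigma_j^z)-I\Big)\Big(I-\frac{\sigma_i^xO_i+O_i\sigma_i^x}2\Big)\Big].
$$
The first factor has operator norm at most $2ks$. The second is positive, with normalized trace at most $K\zeta$. So this term is also at most $Kks\zeta$.

Summing over $i$ gives
$$
I_s\le I_0+Kk^2s\zeta=C_\Sigma-(1-Kk^3s)\Delta ,
$$
which is at most $C_\Sigma$ when $k^3s\le1/K$. ∎

### 3.3 The Exact Exponent for the Original Signal States

**Theorem 5.** *For every $\varepsilon>0$, if $k^{1+\varepsilon}s^2\le c_\varepsilon$, then $\mathcal I_\pm=C_\Sigma$.*

We first reduce this to a classical problem. Assume $s\le1/2$. Put $\tau_i=t_i/\sqrt{1-s_i^2}$, which is bounded away from $0$ and $1$. The channel output can be prepared in two stages:

1. Pass $X_i\in\{\pm1\}$ through a BSC of correlation $\tau_i$, obtaining $U_i$.
2. Prepare the pure state with Bloch vector $(U_i\sqrt{1-s_i^2},0,s_i)$.

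Let $u^i$ denote $u$ with coordinate $i$ flipped. The pure states for $u$ and $u^i$ have overlap $s_i$. So the outcome law $f(y|u)$ of any POVM satisfies
$$
\sum_y\sqrt{f(y|u)f(y|u^i)}\ge s_i. \tag{16}
$$

Relative to the uniform distribution, $U$ has density $r(u)=\mathbf E\prod_i(1+\tau_iX_iu_i)$. Put $\mathcal H=2^{-k}\sum_u(\sqrt{r(u)}-1)^2$. By (1),
$$
I(X;Y)=I(X;U)-I(X;U|Y)\le\sum_iC(\tau_i)-\mathcal H-I(X;U|Y). \tag{17}
$$
We need a lower bound on the last term whose error is proportional to $\mathcal H$. Lemma 6 supplies it where $r$ is locally close to one. Lemma 7 bounds the rest of the cube.

Fix $i$, write $\tau=\tau_i$, and define $\ell(\xi)=C(\tau)-C(\tau\sqrt{1-\xi^2})$. This function is smooth on $[0,1]$, with $\ell(0)=\ell'(0)=0$ and $\ell(s_i)=C(\tau_i)-C(t_i)$.

Put $z=\sqrt{1-\xi^2}$ and $a(z)=\operatorname{artanh}(\tau z)/z\ge\tau$. Then $\ell'=\tau\xi a$ and $za'\le a\tau^2z^2/(1-\tau^2z^2)$. Hence
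$$
\ell''\ge\tau^2(1-\tau^2). \tag{18}
$$

For a nonnegative measure $m$ on $\{\pm1\}^2$, let $\Phi(m)$ be its total mass times the mutual information of its normalization. For $e:\{\pm1\}\to\mathbb R$, let $|e|=\max_x|e(x)|$.

**Lemma 6.** *There are a constant $\delta_0>0$ and linear functionals $B_\pm$, depending on $\tau$ and $s_i$, with*
$$
|B_\pm(e)|\lesssim s^2|e|,\qquad B_+(e)+B_-(e)=b\,(e(1)+e(-1)),\qquad|b|\lesssim s^2,
$$
*such that the following holds. For finite families with $|e_j|\le\delta_0$ and $f_j^\pm\ge0$, the measure $m(x,u)=\frac{1+\tau xu}2\sum_j(1+e_j(x))f_j^u$ satisfies*
$$
\Phi(m)\ge\sum_j\Big[2\ell'(s_i)\sqrt{f_j^+f_j^-}+\sum_{u=\pm}\big(\ell(s_i)-s_i\ell'(s_i)+B_u(e_j)-Ks^2|e_j|^2\big)f_j^u\Big].
$$

*Proof.* Suppose first that $\sum_jf_j^+\ge\sum_jf_j^-$. Rescale these sums to $1$ and $v^2$. Choose $\kappa\in[0,s_i]$ with $s_i=2\kappa/(1+\kappa^2)$, and put
$$
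\sigma=\sum_j\sqrt{f_j^+f_j^-}\le v,\qquad Q=\kappa^2\sum_j|e_j|^2f_j^+,
$$
$$
E=\sum_j\Big(\sqrt{f_j^-}-\kappa\sqrt{f_j^+}\Big)^2=(v-\kappa)^2+2\kappa(v-\sigma).
$$

When all $e_j$ vanish, $\Phi$ equals $\Phi_0=(1+v^2)\,\ell\big(2v/(1+v^2)\big)$. We have $|2v/(1+v^2)-s_i|\ge c|v-\kappa|$ and $\ell'(s_i)\ge c\kappa$. Expanding $\ell$ at $s_i$ and using (18) gives
$$
\Phi_0\ge2\sigma\ell'(s_i)+(1+v^2)\big(\ell(s_i)-s_i\ell'(s_i)\big)+cE. \tag{19}
$$

Let $\bar e^\pm$ be the $f^\pm$-weighted mean of the $e_j$, taken to be zero if the weights vanish. For $\delta_0\le1/2$, the quantity $\Phi$ is a smooth function of $(v^2,\bar e^+,\bar e^-)$ that vanishes at $v=0$. Thus $\Phi=v^2G(v^2,\bar e^+,\bar e^-)$, where $G$ has uniformly bounded derivatives up to second order.

Let $h_\pm$ be the gradient of $G$ in $\bar e^\pm$ at $(\kappa^2,0,0)$. Taylor's theorem gives
$$
\Phi\ge\Phi_0+\sum_\pm\big(v^2h_\pm\cdot\bar e^\pm-K|v-\kappa|\,v|\bar e^\pm|-Kv^2|\bar e^\pm|^2\big).
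$$
By Cauchy–Schwarz, $v|\bar e^\pm|\le\sqrt Q+\delta_0\sqrt E$. Similarly, each of
$$
\sum_j|e_j|\,|f_j^--\kappa^2f_j^+|,\qquad|v^2\bar e^--\kappa^2\bar e^+|,\qquad|v^2\bar e^+-\kappa^2\bar e^+| \tag{20}
$$
is at most $2\sqrt{EQ}+\delta_0E$. With $A(e)=\kappa^2(h_++h_-)\cdot e$, we obtain
$$
\Phi\ge\Phi_0+\sum_jA(e_j)f_j^+-K(\delta_0E+\sqrt{EQ}+Q).
$$

Put $\check e(x)=e(-x)$, and define
$$
B_+(e)=\frac{A(e)-\kappa^2A(\check e)}{1-\kappa^4},\qquad B_-(e)=B_+(\check e).
$$
These functionals have the stated properties, and $B_++\kappa^2B_-=A$. By (20), replacing $A(e_j)f_j^+$ with $\sum_uB_u(e_j)f_j^u$ adds an error of the same form. For small $\delta_0$, the term $cE$ in (19) absorbs all errors except $KQ$. This proves the inequality.

The case $\sum_jf_j^-\ge\sum_jf_j^+$ follows from the symmetry $(x,u)\mapsto(-x,-u)$. ∎

Let $\mathcal B_\delta=\{u:|r(u)-1|>\delta\}$. Its uniform measure is at most $K_\delta\mathcal H$. The neighbourhood of an arbitrary subset of the cube can be about $k$ times larger than the subset, which would be too costly here. Because $r$ is the output density of a noisy channel, a much better bound holds.

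**Lemma 7.** *For $0<\delta\le1/2$ and $\varepsilon>0$, the set of points within Hamming distance one of $\mathcal B_\delta$ has uniform measure at most $K_{\delta,\varepsilon}k^\varepsilon\mathcal H$.*

*Proof.* Let $\Lambda$ be a constant upper bound on $(1+\tau_a)/(1-\tau_a)$. One flip of $u$ changes $r(u)$ by a factor of at most $\Lambda$. It changes each posterior probability of $X$ by a factor of at most $\Lambda^2$.

Put $\xi_a=(X_a-\tau_au_a)/2\in[-1,1]$ and $g_{ab}(u)=\mathbf E[\xi_a\xi_b\mid U=u]$. Regard $r$ as a multilinear polynomial. Since $(1+\tau xu)(x-\tau u)=(1-\tau^2)x$, for $a\ne b$ we have
$$
r\,\mathbf E[\xi_a|u]=\frac{1-\tau_a^2}{2\tau_a}\partial_ar,\qquad r\,g_{ab}=\frac{(1-\tau_a^2)(1-\tau_b^2)}{4\tau_a\tau_b}\partial_a\partial_br. \tag{21}
$$
In particular, flipping $a$ or $b$ changes $|g_{ab}|$ by a factor of at most $\Lambda$.

Let $G_\gamma(u)$ be the graph on the coordinates whose edges are the pairs with $|g_{ab}(u)|\ge\gamma$. Call a set $J$ of coordinates a *$\gamma$-cluster at $u$* if, for some choice of signs,
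$$
\mathbf E\Big[\Big(|J|^{-1}\sum_{a\in J}\pm\xi_a\Big)^2\Bigm|u\Big]\ge\gamma .
$$
We use three facts.

- **(a)** Any nonempty set of neighbours of one vertex in $G_\gamma(u)$ is a $\gamma^2$-cluster, by Cauchy–Schwarz.
- **(b)** A $\gamma$-cluster with $|J|\ge4/\gamma$ contains at least $\gamma|J|^2/4$ ordered pairs adjacent in $G_{\gamma/2}(u)$. This follows by expanding the square.
- **(c)** A $\gamma$-cluster with $|J|\ge4/\sqrt\gamma$ is a $\gamma/(4\Lambda^4)$-cluster at every point within distance two. Indeed, the signed average shifts by at most $2/|J|$.

**Reduction to clusters.** For each point outside $\mathcal B_{\delta/2}$ that is adjacent to $\mathcal B_\delta$, choose a neighbour $z\in\mathcal B_\delta$ as its parent. By (21), $|\mathbf E[\xi_a|z]|\ge c\delta$ whenever $z^a$ is a child of $z$. By Jensen's inequality, the directions of the children form a $(c\delta)^2$-cluster at $z$.

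Put $L=\lceil2/\varepsilon\rceil$ and $\gamma_0=(c\delta)^2/(4\Lambda^4)$. Define recursively
$$
\gamma_j'=\frac{\gamma_j}{2\Lambda},\qquad\gamma_j''=\frac{\gamma_j'^2}{2\Lambda},\qquad\gamma_{j+1}=\frac{\gamma_j''^2}{4\Lambda^4}.
$$
Choose integers $m_L\ge4/\gamma_L$ and, working backwards, $m_j\ge128m_{j+1}/(\gamma_j\gamma_j'^2)$. None of these depends on $k$.

Let $\Psi_j(u)$ be the maximum of $\sum|J|^2$ over disjoint families of $\gamma_j$-clusters at $u$, each of size at least $m_j$. Then $\Psi_0\le\dots\le\Psi_L\le k^2$.

The set $\mathcal B_{\delta/2}$ has measure at most $K_\delta\mathcal H$. Children of parents with fewer than $m_0$ children have measure at most $m_0K_\delta\mathcal H$. By (c), every other child has $\Psi_0>0$. It therefore belongs, for some $j<L$, to
$$
\mathcal S_j=\{u:r(u)\ge\tfrac12,\ \Psi_j(u)>0,\ \Psi_{j+1}(u)\le k^\varepsilon\Psi_j(u)\}.
$$

Fix $j$, drop this index from the $\gamma$'s, and write $m=m_{j+1}$. Call an edge of $G_{\gamma''}(z)$ *marked at $z$* if one of its endpoints has degree at least $2m$. Let $M(z)$ count the marked edges.

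**An upper bound on marked edges.** We claim that $M(z)\le2\Psi_{j+1}(u)$ whenever $u$ is within distance two of $z$.

Repeatedly choose, among all vertices, one with the most undeleted neighbours. Delete the set $J$ of those neighbours, and stop when it would have fewer than $m$ elements. By (a) and (c), the deleted sets satisfy $\sum|J|^2\le\Psi_{j+1}(u)$.

When $J$ is chosen, each of its vertices has at most $|J|$ undeleted neighbours. So at most $\sum|J|^2$ edges meet the deleted sets. A surviving vertex of degree at least $2m$ has more deleted neighbours than surviving ones. Hence the other marked edges also number at most $\sum|J|^2$.

**A lower bound on marked edges.** We claim that at least $\gamma\Psi_j(u)/16$ pairs $\{a,b\}$ are marked at all four corners $u,u^a,u^b,u^{ab}$.

Take a cluster $J$ in an optimal family. By (b), it has at least $\gamma|J|^2/4$ ordered pairs $(a,b)$ with $|g_{ab}|\ge\gamma'$ at both $u$ and $u^b$. These pairs have $|g_{ab}|\ge\gamma''$ at every corner.

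Fix $b$ and $z\in\{u,u^b\}$. Consider the neighbours of $b$ in $G_{\gamma'}(z)$ that have degree less than $2m$ in $G_{\gamma'^2/2}(z)$. By (a) and (b), there are at most $8m/\gamma'^2$ of them. Discarding the corresponding pairs removes at most $16m|J|/\gamma'^2\le\gamma|J|^2/8$ ordered pairs.

In each remaining pair, $a$ has degree at least $2m$ in $G_{\gamma'^2/2}$ at both $u$ and $u^b$. Flipping $a$ preserves this degree bound in $G_{\gamma''}$. Summing over $J$ proves the claim.

**Double counting.** Let $u\in\mathcal S_j$. By (21), each square just counted has a corner $z\in\mathcal B_{c\gamma''}$. For each square, send weight $1/\Psi_j(u)$ from $u$ to such a corner.

Every $u$ sends at least $\gamma/16$ in total. A point $z$ receives at most $4M(z)$ contributions, each of size at most $k^\varepsilon/\Psi_{j+1}(u)\le2k^\varepsilon/M(z)$. Hence
$$
|\mathcal S_j|\le128\,k^\varepsilon|\mathcal B_{c\gamma''}|/\gamma .
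$$
Summing over $j<L$ proves the lemma. ∎

*Proof of Theorem 5.* Take $\delta$ to be a sufficiently small constant. Call $u$ *bad* if it lies within distance one of $\mathcal B_\delta$, and *good* otherwise. Let $Z$ indicate whether $U$ is good. Since $Z$ is a function of $U$,
$$
I(X;U|Y)\ge I(X;U|Y,Z)\ge\sum_iI(X_i;U_i\mid Y,Z,U_{<i}).
$$

Fix $i$, and consider an edge of the cube in direction $i$, with endpoint densities $r_\pm$. At either endpoint,
$$
\Pr(X_i=x,U=u)=2^{-k}\,\frac{1+\tau_ixu_i}2\,(1+e(x)),\qquad e(x)=\frac{r_++r_--2}2+x\,\frac{r_+-r_-}{2\tau_i}.
$$
If the edge has a good endpoint, then $|e|\le\delta/\tau_i\le\delta_0$.

Discard the nonnegative contribution from bad $U$. For each $(y,u_{<i})$, apply Lemma 6 to the edges with that prefix and at least one good endpoint. Take $f^\pm=f(y|u)\mathbf 1_{u\text{ good}}$ at their two endpoints, and sum over $y$.

By (16), an edge with two good endpoints contributes at least $2^{-k}$ times
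$$
2\ell(s_i)+b(r_++r_--2)-Ks^2|e|^2 .
$$
Any other edge contributes at least $-2^{-k}Ks^2$. Since $r\le2+2(\sqrt r-1)^2$, every edge contributes at least $2^{-k}$ times
$$
2\ell(s_i)+b(r_++r_--2)-Ks^2\sum_{\text{endpoints}}\big[(\sqrt r-1)^2+\mathbf 1_{\rm bad}\big].
$$
The middle terms sum to zero, because $r$ has mean one. Lemma 7 therefore gives
$$
I(X;U|Y)\ge\sum_i\big(C(\tau_i)-C(t_i)\big)-K_\varepsilon k^{1+\varepsilon}s^2\mathcal H .
$$
Substituting in (17) yields $I(X;Y)\le C_\Sigma-(1-K_\varepsilon k^{1+\varepsilon}s^2)\mathcal H$. ∎

## 4 Buffered Qubits: The GAD Queue-channel

We use the model of [1], with a general value of $n$. Qubits enter a stable queue at rate $\lambda$, and qubit $i$ passes through $\mathcal A_{p_{\rm eff}(W_i),n}$. The waiting times $W_i$ are ergodic with stationary law $\pi$. They are independent of the message and known only to the receiver. The capacity found in [1] for $n=1/2$, in nats per unit time, is
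$$
C_0=\lambda\,\mathbf E_\pi\, C\big(\sqrt{1-p_{\rm eff}(W)}\big).
$$

A *$k$-qubit receiver* divides the outputs into groups of at most $k$ and measures each group once. Each POVM may depend on the waiting times and on all earlier outcomes. Classical processing is unrestricted.

Let $C^{(k)}$ be the capacity with such receivers, allowing entanglement across the whole codeword. Let $C^{(k)}_\pm$ be the capacity when codewords are products of $\sigma^x$ eigenstates.

**Theorem 8.** *Suppose $p_{\rm eff}$ takes values in a compact interval $\mathcal P\subset(0,1)$.*

1. *If $k^3s\le c$, then $C^{(k)}=C_0$.*
2. *If $k^{1+\varepsilon}s^2\le c_\varepsilon$, then $C^{(k)}_\pm=C_0$.*
3. *If $ks^2\ge K$, then $C^{(k)}\ge C_\pm^{(k)}>C_0$.*

*Proof.* For the converses, condition on the waiting times and on the outcomes of earlier groups. Those channels and measurements act on other qubits. The inputs of the next group therefore form an ensemble indexed by the message, as in [11]. For product codewords, the states in this ensemble are unchanged.

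Theorem 2 or Theorem 5 bounds the conditional information from this group by the sum of its $C(t_i)$. By the chain rule, $N$ qubits carry at most $\sum_{i\le N}\mathbf EC(t_i)$ nats. Their expected transmission time is $(1+o(1))N/\lambda$. Fano's inequality and ergodicity give the upper bound $C_0$.

For part 3, draw codewords from independent copies of the block ensemble of Theorem 1. Use its measurement, with angles chosen from the known waiting times. Score each codeword by summing $\ln\omega$ from (3) over the blocks.

Given the waiting times, the true codeword's summands are independent and bounded. Each has mean at least its block's $C_\Sigma$ plus a gain, and this gain is uniformly positive by compactness of $\mathcal P^k$. An independent codeword scores above $a$ with probability at most $e^{-a}$, since $\mathbf E\,\omega(X,y)=1$. Threshold decoding thus achieves a rate above $C_0$.

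The same argument with uniform bits, $\sigma^x$ measurements and $\omega=1+t_ixy$ achieves $C_0$ in parts 1 and 2. ∎

## 5 Discussion and Conclusion

With an unrestricted receiver, the scheme of [1] stops being optimal as soon as $n\ne1/2$. With any fixed limit on measurement size, it remains exactly optimal on an interval around $n=1/2$, even against entangled encoders. For a nearly symmetric link, a moderately larger joint measurement therefore brings no increase in rate.

Three questions remain open.

1. For entangled inputs, we have only placed the exponent of $k_*$ between $1/3$ and $2$.
2. Theorem 1 locates the onset of an advantage, but its gain is exponentially small in $k$. We have not determined how the best gain grows beyond the onset.
3. Our constants deteriorate as $p$ approaches $0$ or $1$. Theorem 8 therefore does not cover exponential decoherence with unbounded waiting times, such as the M/M/1 example of [1].
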